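# Matrix Completion from Noisy Entries in Arbitrary Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank of a Jacobian decides which entries of a generic low-rank matrix are determined by a given set of revealed entries. This test applies to any set of positions, but it says nothing about noise, and a matrix that passes it can be impossible to estimate stably. We prove that the gap closes once $\delta n$ random entries are added, for any fixed $\delta>0$. For every pattern, almost all determined entries can then be located, up to a bounded list, within three times the noise level, and a converse holds. If the rows have boundedly many revealed entries and a local redundancy condition holds, least squares recovers almost the whole matrix with error proportional to the noise, even when the noise is adversarial. For small Gaussian noise it matches the oracle estimator to first order. The constants depend neither on the dimension nor on the pattern, and the number of revealed entries can be arbitrarily close, in ratio, to the number of parameters.

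## 1 Introduction

Low-rank models are fitted to incomplete data in collaborative filtering, structure-from-motion and positioning. In each of these the observations are noisy, and their positions are far from uniformly random. The theory has mostly treated the two difficulties separately.

Keshavan, Montanari and Oh (2010) showed that, for an incoherent matrix of bounded rank, minimizing the squared residuals gives an error proportional to the noise. Their bound allows an arbitrary noise matrix, and needs order $n\log n$ uniformly random positions. In their simulations the error is not merely of the right order: it is indistinguishable from that of an oracle who knows the tangent space at the true matrix.

A second line of work, begun by Singer and Cucuringu (2010) and developed by Király, Theran and Tomioka (2015), allows any set of positions. An entry of a generic matrix is determined up to finitely many values exactly when its gradient lies in the span of the gradients of the revealed entries. The criterion is easy to check and can be met with no more entries than parameters. It concerns exact data.

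Does the algebraic criterion predict what can be estimated from noisy data? Taken literally it does not, as the example in Section 1.8 shows. The present paper proves that it does, uniformly in the dimension and in the pattern, once a small linear number of random entries is added.

### 1.1 Model Definition

Let $M=UV^\top$ be an $m\times n$ matrix, with $m=\alpha n$ and $\alpha\ge1$. The rank $r$ and the ratio $\alpha$ are fixed. The rows $u_i$ of $U$ and $v_j$ of $V$ are independent random vectors in $[-1,1]^r$, each with a density bounded by $\rho$. They need not have the same law, and their laws are not known to the estimator. For instance, one can start from any bounded factors, rescale them, and add a small uniform perturbation.

We observe entries of
$$N=M+Z,$$
where $Z$ is noise. The revealed positions are
$$\Omega=E\cup T .$$
Here the *pattern* $E\subseteq[m]\times[n]$ is deterministic. The set $T$ consists of $k=\lceil\delta n\rceil$ independent draws $e_1,\dots,e_k$, independent of $M$, from the distribution $\nu$ under which errors are measured. Except in Theorem 1.1, $\nu$ is uniform. For small $\delta$, most rows and columns contain no element of $T$.

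### 1.2 Estimator

Let $\mathcal K$ be the set of matrices $U'V'^\top$ whose factors have $r$ columns and entries in $[-1,1]$. The least squares estimator is any
$$\widehat M\in\arg\min_{M'\in\mathcal K}\ \sum_{(i,j)\in\Omega}(N_{ij}-M'_{ij})^2 .$$
This is the cost function of OptSpace (Keshavan et al., 2010), with a constraint on the factors in place of a penalty. We study its global minimizer and make no claim about the time needed to find it.

### 1.3 Some Notations

Rows and columns are the vertices of a bipartite graph, and a pattern is a set of edges. The letter $i$ always denotes a row and $j$ a column. We collect the $p=r(m+n)$ coordinates of the factors in $X\in\mathbb R^p$. For a pattern $F$, $M_F$ is the vector of entries of $M$ in $F$. For a set $B$ of columns, $V_B$ is the matrix with rows $v_j$, $j\in B$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

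For $\xi\in\mathbb R^p$, with one block in $\mathbb R^r$ per vertex, the Jacobian of $X\mapsto M$ acts by
$$(J\xi)_{ij}=\xi_i\cdot v_j+u_i\cdot\xi_j .$$
Let $J_F$ be its restriction to the entries in $F$. A *flex* of $F$ is an element of $\ker J_F$. It *moves* a vertex $w$ if $\xi_w\neq0$. The *trivial* flexes are $\xi_i=Gu_i$, $\xi_j=-G^\top v_j$, with $G\in\mathbb R^{r\times r}$. We set
$$\mathrm{cl}(F)=\{e:\ \operatorname{rank}J_{F\cup\{e\}}=\operatorname{rank}J_F\},\qquad \mathrm{def}(F)=p-r^2-\operatorname{rank}J_F .$$

The closure $\mathrm{cl}(F)$ is the set of entries that $M_F$ determines up to finitely many values. The pattern is *completable* if $\mathrm{def}(F)=0$, and *independent* if $\operatorname{rank}J_F=|F|$. A *basis* is a maximal independent subset. Almost surely the coordinates of $X$ are algebraically independent over $\mathbb Q$, so these notions depend on $F$ alone.

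Constants $C,c,K,\dots$ may depend on $r,\alpha,\rho$ and on the parameters $d,\delta,\eta,\gamma$ of the statement at hand. They never depend on $n$, $E$, $\nu$ or the noise level $\sigma$.

### 1.4 Main Results

Our main result is the guarantee for least squares in Section 1.4.2. We first state a theorem that makes no assumption on the pattern.

#### 1.4.1 Arbitrary Patterns

An entry of $\mathrm{cl}(E)$ can have several completions even without noise. In full generality an estimator must therefore be allowed to return a list $\Lambda(e)$ of values for the entry $e$.

**Theorem 1.1.** *For $\delta,\eta\in(0,1)$ there exist $\ell_0$ and $c>0$ such that the following holds for every pattern $E$ and every distribution $\nu$. Let $e$ be a further independent draw from $\nu$.*

*(a) Let $0<\sigma\le1$. There is a randomized procedure that, given $\sigma$, $E$, $T$, $N_\Omega$ and $e$, returns a list of at most $\ell_0$ numbers with*
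$$\mathbb P\big\{e\in\mathrm{cl}(E),\ \operatorname{dist}(M_e,\Lambda(e))>3\sigma\big\}\le\eta .$$
*This holds for any noise with $|Z_{ij}|\le\sigma$. The noise may depend on $M$, but not on $T$ or $e$.*

*(b) For every $\ell$, any procedure that is given the noiseless entries $M_E$ and the position $e$, and returns at most $\ell$ numbers, satisfies*
$$\mathbb P\big\{e\notin\mathrm{cl}(E\cup T),\ \operatorname{dist}(M_e,\Lambda(e))\le c/\ell\big\}\le\eta .$$

Thus what is algebraically determined by $E$ is stably determined by $E\cup T$. Conversely, what is stably determined by $E$ is algebraically determined by $E\cup T$. If all the positions are drawn from $\nu$, the algebraic and the noisy learning curves agree up to a shift of $\lceil\delta n\rceil$ samples and an error $\eta$, whatever $\nu$ is.

#### 1.4.2 Least Squares

To pass from a list to a single value we need some redundancy. Call a row $i$ *$L$-critical* if, after its entries are erased from $E$, there is a flex that moves at most $L$ vertices, including a column revealed in row $i$. Our assumptions are the following.

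**A1.** Each row contains at most $d$ entries of $E$.

**A2.** $\mathrm{def}(E)\le cn$.

**A3.** At most $cn$ rows are $L$-critical.

There is no bound on the number of entries per column, and no expansion assumption.

**Theorem 1.2.** *For $d\ge1$ and $\delta,\eta\in(0,1)$ there exist $C,L,c>0$ such that the following holds. Assume A1–A3 and $n\ge C$, and fix $\sigma\ge0$. With probability at least $1-\eta$, every $M'\in\mathcal K$ with*
$$\|(M'-M)_\Omega\|\le\sigma\sqrt n \tag{1}$$
*satisfies*
$$|M'_{ij}-M_{ij}|\le C\sigma$$
*for all $(i,j)$ outside at most $\eta n$ rows and $\eta n$ columns.*

The exceptional rows and columns may depend on $M'$. The level $\sigma$ may depend on $n$ in any way. If more entries are revealed, it suffices that a subpattern satisfies A1–A3.

**Remark 1.3.** *If $E$ is completable in rank $r+1$, then A2 and A3 hold for all large $n$. If $E$ has girth larger than $L$ and minimum degree at least $r+2$, then A3 holds.*

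In particular, under A1, exact completability in rank $r+1$ implies stable recovery in rank $r$. By a theorem of Garamvölgyi et al. (2025), this covers every pattern whose vertex connectivity exceeds a constant depending on $r$.

Assumption A3 is local. The only global assumption is A2, and it is necessary.

**Corollary 1.4.** *Let $E_n$ be a sequence of patterns that satisfy A1 and have $o(n)$ $L$-critical rows for each fixed $L$. The following are equivalent.*

*(i) $\mathrm{def}(E_n)=o(n)$.*

*(ii) For all $\delta,\eta$ there is a $C$ for which the conclusion of Theorem 1.2 holds for all large $n$ and each $\sigma\ge0$.*

*(iii) For all $\delta,\eta,s>0$ and all large $n$, some estimator based on the noiseless entries $M_\Omega$ is within $s$ of a uniformly random entry with probability at least $1-\eta$.*

### 1.5 Noise Models

*Worst case model.* Since $M\in\mathcal K$, we have $\|(\widehat M-M)_\Omega\|\le2\|Z_\Omega\|$. Theorem 1.2 therefore applies to $\widehat M$ simultaneously for all $Z$ with $\|Z_\Omega\|\le\sigma\sqrt n/2$, including noise chosen with full knowledge of $M$ and $T$. This condition holds whenever the revealed noise, padded with zeros, has operator norm at most $\sigma/2$. That norm is the parameter used by Keshavan et al. (2010).

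*Independent entries model.* For Gaussian noise we can identify the error itself. The oracle of Candès and Plan (2010) is told the tangent space $\{J\xi:\xi\in\mathbb R^p\}$, which contains $M$. It returns a least squares fit $\widehat M^{\rm or}$ to $N_\Omega$ within that space.

**Theorem 1.5.** *For $d\ge1$ and $\delta,\eta\in(0,1)$ there exist $C,L,c>0$ such that the following holds. Assume A1–A3 and $n\ge C$. Let $Z$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries, independent of $X$ and $T$, with $0<\sigma\le c$. With probability at least $1-\eta$,*
$$|\widehat M_{ij}-\widehat M^{\rm or}_{ij}|\le\eta\sigma$$
*for all but $\eta mn$ entries.*

Given $X$ and $T$, the oracle's error at $e\in\mathrm{cl}(\Omega)$ is Gaussian with variance $\sigma^2J_e(J_\Omega^\top J_\Omega)^+J_e^\top$, which is the Cramér–Rao bound. The agreement seen in simulations is thus exact to first order in $\sigma$, and it does not rely on uniform sampling.

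### 1.6 Comparison with Other Approaches to Matrix Completion

Under uniform sampling, exact recovery is known from order $\mu nr\log n$ entries, where $\mu$ is the incoherence (Yan et al., 2026; see also Hariri, 2026). Chen et al. (2019) attain the oracle error for Gaussian noise, and Kelner et al. (2023) handle noise bounded only in Frobenius norm. These methods are efficient and recover every row. They need uniformly random positions and a diverging number of entries per parameter.

For $O(n)$ uniform entries, Keshavan et al. (2008) bound the error of every matrix with bounded factors that fits the data. Their statement has the form of Theorem 1.2, but contains an additive term that does not vanish with the noise.

For deterministic patterns, Heiman et al. (2014), Bhojanapalli and Jain (2014) and Foucart et al. (2019) give bounds governed by the spectral distance of the pattern from a rank-one matrix. They give no useful bound on the whole matrix for a band with a few random entries added. Chatterjee (2020) characterizes the patterns that allow stable recovery of all bounded low-rank matrices, and those patterns are dense.

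The algebraic approach reaches the parameter count (Király et al., 2015; Pimentel-Alarcón et al., 2016). Peled (2026) locates the corresponding threshold for rigidity of random graphs. Breiding et al. (2021) study the local condition number of such algebraic inverse problems. As far as we know, no earlier result derives a global, dimension-free error bound from the algebraic criterion.

Our results have limits. The rank is fixed, the constants are very large, and we give no efficient algorithm. Assumptions A1 and A3 are sufficient but not necessary. We do not know whether Theorem 1.2 holds for every uniquely completable pattern.

### 1.7 Related Work on Rigidity and Random Perturbations

Tanigawa (2015) proved that a graph which stays rigid after deleting any vertex is globally rigid, and Jackson et al. (2016) developed such arguments for matrix completion. Lemma 3.3 is a quantitative version of this idea, in which a linear number of vertices is deleted at once. The first part of Remark 1.3 is the usual coning argument.

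Krivelevich et al. (2015) showed that a few random edges give a connected graph good expansion, a phenomenon close to the rank-one case of our result. Our use of the random entries is also related to the pinning method (Montanari, 2008; Ayre et al., 2020). That a dimension count governs noise sensitivity is known for linear measurements (Wu and Verdú, 2012).

We control small singular values by an integrality argument in the manner of Lück (1994). The covering argument in Lemma A.3 goes back to Vitushkin (see Yomdin and Comte, 2004). The procedure in Theorem 1.1 is a list version of the halving algorithm (Littlestone, 1988).

### 1.8 On Band Patterns and the Role of the Random Entries

Let $m=n$, and reveal in row $i$ the columns $i-r+1,\dots,i+r$ modulo $n$. This pattern has $2rn=p$ entries. Place the vertices on a circle in the order column 1, row 1, column 2, row 2, and so on. Each vertex has $r$ neighbors just before it and $r$ just after it. A flex that vanishes on $2r$ consecutive vertices therefore vanishes everywhere, and $\mathrm{def}(E)\le r^2$.

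For large $n$ no row is $L$-critical. Indeed, take a flex as in the definition and set $\xi_i=0$. Cut the circle in the middle of a long arc that avoids $i$ and the moved vertices. The first moved vertex must have $i$ among its $r$ earlier neighbors, and the last must have $i$ among its $r$ later neighbors. This is impossible. Theorems 1.2 and 1.5 thus apply, with about $(2r+\delta)n$ entries in all.

Now change the signs of $u_i$ and $v_j$ for $i,j\le n/2$. This alters only $O(r^2)$ entries of the band, but reverses the sign of about half of $M$. If $T$ had $o(n)$ elements, the new matrix would satisfy (1) with $\sigma=o(1)$. Hence $\delta n$ cannot be replaced by $o(n)$ in Theorem 1.2.

## 2 Proof of Theorem 1.1

The key fact is that the data leave only $e^{O(n)}$ candidates at resolution $\sigma$, however small $\sigma$ is. It is proved in Appendix A. Throughout this section $F$ is a basis of $E$ and $e_{k+1}=e$.

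**Proof** (Part (a)). Let $T^*$ be the set of those $e_1,\dots,e_{k+1}$ that lie in $\mathrm{cl}(E)$. The Jacobian of $X'\mapsto(M'_F,M'_{T^*})$ has rank at most $|F|$ everywhere. Take the cubes that Lemma A.3 gives for this map. Let $\mathcal Q_0$ consist of those whose projection on $\mathbb R^F$ is within $\sigma$ of $N_F$ in the maximum norm.

These cubes are active in the sense of Lemma A.2. Hence $|\mathcal Q_0|\le e^{Kn}$ with probability at least $1-\eta/2$. One of them, $Q^*$, contains $(M_F,M_{T^*})$.

For $f\in T^*$, let $c_f(Q)$ be the $f$-coordinate of the center of $Q$. If $e_t\in T^*$, set
$$\mathcal Q_t=\{Q\in\mathcal Q_{t-1}:\ |c_{e_t}(Q)-N_{e_t}|\le2\sigma\}.$$
Otherwise set $\mathcal Q_t=\mathcal Q_{t-1}$. The cube $Q^*$ is never removed. Let $\Lambda_t(f)$ be the set of values that $c_f$ takes on at least a fraction $1/\ell_0$ of $\mathcal Q_t$. The procedure returns $\Lambda_\tau(e)$, with $\tau$ uniform in $\{0,\dots,k\}$. It returns the empty list if $e\notin\mathrm{cl}(E)$.

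Call step $t$ a mistake if $e_t\in T^*$ and no element of $\Lambda_{t-1}(e_t)$ is within $3\sigma$ of $M_{e_t}$. At most five center values lie within $2\sigma$ of $N_{e_t}$, and at a mistake none of them is listed. Then $|\mathcal Q_t|\le(5/\ell_0)|\mathcal Q_{t-1}|$. So there are at most $\log|\mathcal Q_0|/\log(\ell_0/5)$ mistakes.

The family $\mathcal Q_0$ is a symmetric function of $e_1,\dots,e_{k+1}$. Exchanging $e_t$ with $e_{k+1}$ shows that the failure probability given $\tau=t-1$ equals the probability of a mistake at step $t$. The failure probability is therefore at most
$$\frac\eta2+\frac{K}{\delta\log(\ell_0/5)},$$
which is at most $\eta$ for large $\ell_0$. ∎

**Proof** (Part (b)). By conditioning, we may assume that the procedure is deterministic. Let $\mathcal A$ be the set of entries $f$ with $\operatorname{dist}(M_f,\Lambda(f))\le c/\ell$. Let $T_0$ consist of those $e_t$, $t\le k$, that are not in $\mathrm{cl}(E\cup\{e_1,\dots,e_{t-1}\})$. Since the closure is monotone,
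$$k\,\mathbb P\{e\in\mathcal A\setminus\mathrm{cl}(E\cup T)\}\le\mathbb E|T_0\cap\mathcal A| . \tag{2}$$
Condition on $e_1,\dots,e_k$. The pattern $F\cup T_0$ is independent.

By Sard's theorem, almost every $y\in\mathbb R^F$ is a regular value of $X'\mapsto M'_F$. On the fiber over such a $y$ the matrices $J_F$ and $J_E$ have the same kernel, so $M'_E$ is locally constant. By Milnor's bound (Appendix A), $M'_E$ takes at most $3^p$ values on the fiber.

It follows that the event $|T_0\cap\mathcal A|\ge\eta k/3$ confines $M_{F\cup T_0}$ to a fixed set of volume at most
$$(2r)^p\,3^p\,2^k\,(2c)^{\eta k/3},$$
provided $c\le1/2$. By Lemma A.2, for small $c$ this event has probability at most $2\eta/3$. The right-hand side of (2) is then at most $\eta k$. ∎

## 3 Proof of Theorem 1.2

A union bound over $e^{Kn}$ candidates cannot be paid for by the $\delta n$ random entries, since $K$ is much larger than $\delta$. We use instead the randomness of the factors.

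We set aside a small fraction of the rows and list the candidates for $V$ allowed by the others. Each row set aside then rejects, with probability as close to one as we wish, any candidate that is not close to a linear image of $V$ on the columns revealed in that row. Every good fit must therefore be locally linear. This reduces the theorem to a linear problem, for which $\delta n$ random entries suffice.

### 3.1 Preliminary Remarks and Definitions

We assume throughout that $n$ is large. Let $\partial i$ be the set of columns revealed in row $i$ by $\Omega$. A pair $(U',V')$ with entries in $[-1,1]$ is *admissible* if $M'=U'V'^\top$ satisfies (1). We will often use the bound
$$\mathbb P\{|a\cdot u_i|\le s\}\le Cs\qquad(\|a\|=1), \tag{3}$$
and the same bound for $v_j$.

Call a set of vertices a *block* of the pattern $F$ if it contains at least $3n/4$ columns and every flex of $F$ agrees on it with a trivial flex. A trivial flex is determined by its values on $r$ columns, so a union of blocks is a block. Let $W(F)$ be the largest block, or the empty set if there is none. Let $S(F)$ be its complement. The set $S(F)$ grows when entries are erased, and it contains every empty row.

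**Remark 3.1.** *(i) A vertex of $S(F)$ has fewer than $r$ neighbors in $W(F)$.*

*(ii) If $W(F)\ne\emptyset$, each vertex of $S(F)$ is moved by a flex that vanishes on $W(F)$.*

*(iii) If a fraction $\beta$ of all entries lies outside $\mathrm{cl}(F)$, then $\mathrm{def}(F)\le r|S(F)|\le C\beta n$.*

**Proof.** If (i) or (ii) failed, the vertex could be added to $W(F)$. The first inequality in (iii) holds because, modulo trivial flexes, every flex is supported on $S(F)$.

For the second we may assume $\beta\le1/(8r)$. By averaging, there is a set $H$ of $r$ columns such that $\{i\}\times H\subseteq\mathrm{cl}(F)$ for all but $r\beta m$ rows $i$. Subtract from a given flex the trivial flex that agrees with it on $H$. The difference vanishes on those rows, and hence on every column having $r$ entries of $\mathrm{cl}(F)$ in those rows. Any other column has at least $m/2$ entries outside $\mathrm{cl}(F)$, so there are at most $2\beta n$ of them. ∎

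### 3.2 Auxiliary Lemmas and Proof of Theorem 1.2

The proof rests on two lemmas. The first is the linear form of the theorem.

**Lemma 3.2.** *For $\eta>0$ there exist $\gamma,C>0$ such that the following holds under A1 and $\mathrm{def}(E)\le\gamma n$. With probability at least $1-\eta$, for all $s>0$ and $\xi\in\mathbb R^p$: if $|(J\xi)_e|\le s$ for all but $\gamma n$ entries of $\Omega$, then $|(J\xi)_e|\le Cs$ for all but $\eta mn$ entries of $[m]\times[n]$.*

**Lemma 3.3.** *For $\gamma>0$ there exist $C,L,c,\lambda>0$ such that the following holds under A1–A3, for each $0<\sigma\le1$. With probability at least $1-\gamma$, for every admissible pair all but $\gamma n$ rows are good. Here row $i$ is good if $|u_{i1}|\ge\lambda$ and there is $G_i\in\mathbb R^{r\times r}$ with*
$$\|G_i^\top u_i'-u_i\|\le C\sigma,\qquad \|v_j'-G_iv_j\|\le C\sigma\quad\text{for all }j\in\partial i .$$

From these we obtain a statement about the factors.

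**Proposition 3.4.** *For $\eta>0$ there exist $C,L,c>0$ such that the following holds under A1–A3, for each $0<\sigma\le1$. With probability at least $1-\eta$, for every admissible pair there are a matrix $G$, a set $A$ of rows and a set $B$ of columns such that*
$$|A^c|,\ |B^c|,\ |\Omega\setminus(A\times B)|\ \le\ \eta n,$$
$$\|G^\top u_i'-u_i\|\le C\sigma\ \ (i\in A),\qquad\|v_j'-Gv_j\|\le C\sigma\ \ (j\in B).$$
*If $\sigma\le c$, then also $\|G^{-1}\|\le C$.*

**Proof.** We may assume that $\eta$ is small. By A1 and Markov's inequality, $\sum_i|\partial i|^2\le C_0n$ with probability at least $1-\eta/4$. On this event, by Cauchy–Schwarz,
$$\text{any }sn\text{ rows contain at most }\sqrt{C_0s}\,n\text{ entries of }\Omega. \tag{4}$$
By (3), a finite net of the sphere and the law of large numbers, there is $\lambda_0>0$ such that, with probability tending to one,
$$\#\{j:|a\cdot v_j|\le\lambda_0\}<n/4,\qquad\#\{i:|a\cdot u_i|\le\lambda_0\}<m/4 \tag{5}$$
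for all unit vectors $a$.

Let $\theta>0$ be small in terms of $\eta$ and $C_0$. Apply Lemma 3.2 with parameter $\theta^2$, and call the resulting constant $\gamma_1$. Apply Lemma 3.3 with $\gamma\le\theta$ so small that $\sqrt{C_0\gamma}\le\gamma_1$. We take $c\le\gamma_1$ and work on the intersection of all these events.

Fix an admissible pair, and put $G_i=0$ for the rows that are not good. Let $b_1,\dots,b_r$ be the standard basis of $\mathbb R^r$. For $l\le r$ define $\xi^l$ by
$$\xi^l_i=-u_{i1}G_i^\top b_l,\qquad \xi^l_j=v'_{jl}\,b_1 .$$
Then
$$(J\xi^l)_{ij}=u_{i1}\,(v_j'-G_iv_j)_l .$$
By (4), this is at most $C\sigma$ in absolute value on all but $\gamma_1n$ entries of $\Omega$. Lemma 3.2 gives
$$|u_{i1}|\,\|v_j'-G_iv_j\|\le C\sigma \tag{6}$$
for all but $r\theta^2mn$ entries.

Let $A$ be the set of good rows in which (6) fails at most $\theta n$ times. Then $|A^c|\le(r+1)\theta m$. Fix $i_0\in A$ and set $G=G_{i_0}$. For $i\in A$ we have $\|(G_i-G)v_j\|\le C\sigma$ for at least $n/2$ columns. Applying (5) to the top right singular vector of $G_i-G$ gives $\|G_i-G\|\le C\sigma$.

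Let $B$ consist of the columns where (6) holds for $i_0$, together with all $\partial i$, $i\in A$. The bounds on the factors follow. The bounds on the three sizes follow from (4) when $\theta$ is small.

Finally, let $a$ be a unit vector. By (5) some $i\in A$ has $|u_i\cdot a|>\lambda_0$. Hence
$$\sqrt r\,\|Ga\|\ge|u_i'\cdot Ga|\ge\lambda_0-C\sigma,$$
which bounds $\|G^{-1}\|$ for small $\sigma$. ∎

**Proof** (Theorem 1.2). For $0<\sigma\le1$, use Proposition 3.4 and the identity
$$M'_{ij}-M_{ij}=u_i'\cdot(v_j'-Gv_j)+(G^\top u_i'-u_i)\cdot v_j .$$
For $\sigma>1$ the claim is trivial, since all entries are bounded by $r$. If the conclusion fails at $\sigma=0$ for a realization of $(X,T)$, the same $M'$ violates it for all small $\sigma>0$. The case $\sigma=0$ therefore follows from Fatou's lemma. ∎

### 3.3 Proof of Lemma 3.2

By scaling we take $s=1$. Let $\gamma$ be small. By Lemma A.1 and the bound on the defect, there is $\lambda>0$ such that, with probability at least $1-\eta/2$, the matrix $J_E^\top J_E$ has at most $3\gamma n$ eigenvalues below $\lambda^2$. Condition on such an $X$.

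For $D\subseteq E$ with $|D|\le\gamma n$, let $\mathcal S_D$ be the span of the eigenvectors of $J_{E\setminus D}^\top J_{E\setminus D}$ with eigenvalue below $\lambda^2$. By interlacing, $\dim\mathcal S_D\le4\gamma n$. Consider the class formed by the following sets of entries:

- the sets $\{e:|(J\zeta)_e|>1\}$, with $\zeta$ in some $\mathcal S_D$;
- the sets of entries that touch a given set of at most $\gamma n$ vertices.

This class does not depend on $T$. An arrangement of $4k$ hyperplanes in dimension $q$ has at most $\sum_{l\le q}2^l\binom{4k}{l}$ faces. The class therefore has at most $\exp\{C'\gamma\log(1/\gamma)n\}$ traces on any $2k$ entries, with $C'$ independent of $\gamma$.

The inequality of Vapnik and Chervonenkis (1971) states that, for $k\ge2/\epsilon^2$, the probability that some set has empirical frequency differing from its probability by more than $\epsilon$ is at most $4e^{-k\epsilon^2/8}$ times this number of traces. For small $\gamma$, all deviations are thus at most $\eta/4$, with probability tending to one. With probability tending to one, at most $\gamma n$ samples repeat an earlier one.

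Now let $\xi$ satisfy the hypothesis, and let $D$ be its set of exceptions in $E$. Write $\xi=\zeta+\xi'$ with $\zeta\in\mathcal S_D$ and $\xi'\perp\mathcal S_D$. Then $\|\xi'\|^2\le|E|/\lambda^2$. Put $t^2=d\alpha/(\gamma\lambda^2)$. At most $\gamma n$ vertices have $\|\xi'_w\|>t$, and on entries avoiding them $|(J\xi')_e|\le2\sqrt r\,t$.

The entries touching those vertices are a fraction at most $2\gamma$ of all entries, and hence at most $2\gamma+\eta/4$ of the samples. So $|(J\zeta)_e|>1+2\sqrt r\,t$ on a fraction at most $2\gamma/\delta+2\gamma+\eta/4$ of the samples. Since $\mathcal S_D$ is closed under scaling, this set belongs to our class. Therefore $|(J\xi)_e|\le1+4\sqrt r\,t$ outside a fraction
$$2\gamma/\delta+4\gamma+\eta/2\le\eta$$
of all entries. ∎

### 3.4 Proof of Lemma 3.3

Assumption A3 concerns the erasure of one row. We first show that, thanks to $T$, a linear number of rows can be erased. For a set $I$ of rows, let $\Omega_I$ be $\Omega$ with the entries of these rows erased.

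**Lemma 3.5.** *For $\gamma>0$ there exist $L,c,\kappa>0$ such that, under A1–A3, there is an integer $h\in[\kappa n,m/2]$ with the following property. If $I$ is a uniformly random set of $h$ rows, independent of $T$, and $i$ is uniform in $I$, then*
$$\mathbb P\{\partial i\not\subseteq W(\Omega_I)\}\le\gamma .$$

**Proof.** Order the rows at random. Let $I_h$ be the first $h$ of them, and $S_h=S(\Omega_{I_h})$. Let $\kappa$ be small, $c\le\kappa$ and $h_0=\lceil\kappa n\rceil$.

After erasing the rows of $I_{2h_0}$, the pattern $E$ has defect at most $cn+2dh_0$. Add the samples of $T$ one at a time, skipping those in erased rows, and let $\beta$ be the final fraction of entries outside the closure. Each sample raises the rank with probability at least $\mathbb E\beta-2h_0/m$. Hence
$$k\,(\mathbb E\beta-2h_0/m)\le cn+2dh_0 .$$
By Remark 3.1(iii), $\mathbb E|S_{2h_0}|\le C_1\kappa n$, where $C_1$ does not depend on $\kappa$ or $\gamma$. The sets $S_h$ increase, so some $h\in(h_0,2h_0]$ has
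$$\mathbb E|S_h\setminus S_{h-1}|\le C_1 .$$

Fix this $h$. Let $i$ be the $h$-th row, which is uniform in $I_h$. Write $S=S_{h-1}$, $S'=S_h\setminus S$ and $W=W(\Omega_{I_h})$, and choose $L=\lceil2C_1/\gamma\rceil$. We discard four events.

1. $|S'|>L$. This has probability at most $\gamma/2$.
2. $W=\emptyset$. This has probability at most $C_1\kappa$.
3. Row $i$ is $L$-critical. This has probability at most $c$.
4. A sample in row $i$ has its column in $S_h$. Given the rows of all samples and the pattern $\Omega_{I_h}$, these columns are uniform. By Cauchy–Schwarz the probability is at most $C\sqrt\kappa$.

Suppose that none of them occurs, but $(i,j)\in E$ for some $j\in S_h$. Let $\Gamma$ be the connected component of $j$ in the subgraph of $E$ induced on $S_h\setminus\{i\}$.

We claim that $\Gamma$ meets $S$. If not, then $\Gamma\subseteq S'$. So $\Gamma$ has at most $L$ vertices, and it contains no erased row, because $I_{h-1}\subseteq S$. By Remark 3.1(ii), some flex of $\Omega_{I_h}$ vanishes on $W$ and moves $j$. Set it to zero outside $\Gamma$. An entry of $E$ that touches $\Gamma$ and is not in row $i$ has both ends in $\Gamma\cup W$. It thus belongs to $\Omega_{I_h}$, and its equation is unchanged. Hence $i$ is $L$-critical, a contradiction.

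There is consequently a path in $E$ from $S$ to $i$ with at most $L$ interior vertices, all in $S'\setminus\{i\}$. By Remark 3.1(i), each interior vertex has at most $L+r$ neighbors outside $S$. By the same remark and A1, each vertex of $S$ has at most $d+r$ neighbors outside $S$.

Consider the set consisting of $S$ and of all vertices reachable from $S$ by a path with at most $L$ interior vertices, each of them outside $S$ and with at most $L+r$ neighbors outside $S$. This set contains $i$, is determined by $S$, and has size at most
$$|S|\,\big[1+(d+r)(L+1)(L+r)^L\big].$$
Given $I_{h-1}$ and $T$, the row $i$ is uniform among at least $m/2$ rows. It lies in this set with probability at most $C(L)\kappa$. Since $L$ does not depend on $\kappa$, taking $\kappa$ small completes the proof. ∎

**Proof** (Lemma 3.3). It suffices to prove the claim with $3\gamma m$ exceptional rows and failure probability $9\gamma$.

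Call row $i$ *regular* if $r\le|\partial i|\le d'$, the smallest singular value of $V_{\partial i}$ is at least $\lambda$, and $|u_{i1}|\ge\lambda$. At most $\mathrm{def}(E)$ rows have fewer than $r$ entries, since each carries its own flex. At most $|\Omega|/d'$ rows have more than $d'$ entries. For any other row, (3) shows that the remaining conditions fail with probability at most $C\lambda$. We can thus choose $d'$, $\lambda$ and $c$ so that, with probability at least $1-\gamma$, at most $\gamma m$ rows are not regular.

Given an admissible pair, call row $i$ *fitted* if
$$\|V'_{\partial i}u_i'-V_{\partial i}u_i\|\le\sigma/\sqrt\gamma .$$
By (1), at most $\gamma n$ rows are not fitted. Let $\Pi_i$ be the orthogonal projection on the column span of $V_{\partial i}$. Call a regular, fitted row *bad* if
$$\|(\mathbf I-\Pi_i)V'_{\partial i}\|>C_*\sigma ,$$
with $C_*$ chosen below.

A regular, fitted row that is not bad is good. Indeed, define $G_i$ by $\Pi_iV'_{\partial i}=V_{\partial i}G_i^\top$. Then $\|v_j'-G_iv_j\|\le C_*\sigma$ for $j\in\partial i$, and
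$$\lambda\|G_i^\top u_i'-u_i\|\le\sqrt r\,C_*\sigma+\sigma/\sqrt\gamma .$$
It remains to bound the probability of the event $\mathcal B$ that some admissible pair has at least $\gamma m$ bad rows.

*Setting rows aside.* Draw $I$ as in Lemma 3.5 with parameter $\gamma^2/4$, independently of $X$ and $T$. Let $B$ be the set of columns in $W(\Omega_I)$. With probability at least $1-\gamma$, at most $\gamma h/4$ rows of $I$ have $\partial i\not\subseteq B$.

On $\mathcal B$ we can fix an offending pair before drawing $I$. By Chebyshev's inequality, $I$ contains at least $\gamma h/2$ of its bad rows with conditional probability at least $1/2$. Therefore
$$\tfrac12\,\mathbb P(\mathcal B)\le\gamma+\mathbb P(\mathcal B'), \tag{7}$$
where $\mathcal B'$ is the event that some admissible pair has at least $\gamma h/4$ bad rows $i\in I$ with $\partial i\subseteq B$. From now on we condition on $T$ and $I$, and assume $B\ne\emptyset$. Let $F$ be a basis of $\Omega_I$.

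*Listing the candidates.* For each set $H\subseteq B$ of $r$ columns, consider the map
$$\phi_H(U'',V'')=\big((U''V''^\top)_F,\ V''_B\big)$$
on the affine space $\{V''_H=\mathbf I\}$. At a generic point, a flex of $F$ that vanishes on $H$ vanishes on $B$. This property is unaffected by a change of basis in the factors, so it holds on a dense subset of that affine space. The Jacobian of $\phi_H$ thus has rank at most $|F|$ everywhere.

Take the cubes of Lemma A.3 for all $H$, of which there are at most $n^r$. By Lemma A.2, with probability at least $1-2\gamma$ at most $e^{Kn}$ of these cubes are active. Which cubes are active depends only on $M_F$. In particular, it does not depend on $(u_i)_{i\in I}$.

Given an admissible pair, choose an $r$-dimensional subspace of $\mathbb R^B$ containing the columns of $V'_B$. In a basis matrix of this subspace, let $H$ index an $r\times r$ minor of largest absolute value. By Cramer's rule, the basis $Y$ with $Y_H=\mathbf I$ has entries in $[-1,1]$. Moreover $V'_B=YV'_H$.

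If $V'_H$ is invertible, then $(M'_F,Y)$ is in the image of $\phi_H$. Otherwise it is a limit of points in the image, as we see by replacing $V'_B$ with $Y(V'_H+\epsilon\mathbf I)$. In both cases it lies in one of our closed cubes, and by (1) this cube is active.

*Testing a candidate.* Fix an active cube, and let $\bar Y$ be the second component of its center. For $i\in I$ with $\partial i\subseteq B$, let $\bar\Pi_i$ project on the column span of $\bar Y_{\partial i}$, and put
$$R_i=(\mathbf I-\bar\Pi_i)V_{\partial i}.$$
Suppose that $i$ is regular and fitted for a pair belonging to this cube. Then $\|V'_{\partial i}-\bar Y_{\partial i}V'_H\|\le C\sigma$, and hence
$$\|R_iu_i\|\le C_2\sigma . \tag{8}$$

The projection $\Pi_i$ has rank $r$, and $\bar\Pi_i$ has rank at most $r$. Therefore
$$\|(\mathbf I-\Pi_i)\bar\Pi_i\|\le\|(\mathbf I-\bar\Pi_i)\Pi_i\|\le\|R_i\|/\lambda .$$
In the first inequality the two sides are equal if the ranks agree, and otherwise the right side is one. It follows that
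$$\|(\mathbf I-\Pi_i)V'_{\partial i}\|\le C_3(\sigma+\|R_i\|).$$
Choose $C_*=C_3(1+t)$, with $t$ large. A bad row then has $\|R_i\|>t\sigma$. By (8), it satisfies $|a_i\cdot u_i|\le C_2/t$, where $a_i$ is the top right singular vector of $R_i$.

Now condition on all factors except $(u_i)_{i\in I}$. This fixes the active cubes and the vectors $a_i$. By (3), the events $|a_i\cdot u_i|\le C_2/t$ each have probability at most $C_4/t$, and they are independent. Thus
$$\mathbb P(\mathcal B')\le2\gamma+e^{Kn}\,2^h\,(C_4/t)^{\gamma h/4}.$$
Here $h\ge\kappa n$, and $K,\kappa,C_4$ do not depend on $t$. For large $t$ the last term is at most $\gamma$. By (7), $\mathbb P(\mathcal B)\le8\gamma$. ∎

### 3.5 Proof of Remark 1.3 and Corollary 1.4

**Proof** (Remark 1.3). Let $E$ be completable in rank $r+1$, and fix a row $i$. The rank of the Jacobian is invariant under a change of basis. It therefore takes its generic value when $u_i=(0,\dots,0,1)$ and all other factors are generic in $\mathbb R^{r+1}$. Dropping the last coordinate gives generic factors in $\mathbb R^r$ on the other vertices.

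Take a flex of these factors for the pattern without row $i$. Pad it with a zero last coordinate, and set $\xi_i=0$. This is a flex of $E$ in rank $r+1$, so it satisfies the equations of all entries. The pattern without row $i$ is thus completable in rank $r$. Row $i$ has at least $r+1$ entries, so $E$ is completable in rank $r$ as well. A nonzero trivial flex moves all but at most $r-1$ columns, so $i$ is not $L$-critical when $n\ge L+r$.

For the second claim, take a flex showing that $i$ is $L$-critical, and set $\xi_i=0$. The moved vertices span a forest, so one of them has at most one moved neighbor. It has at least $r$ neighbors other than $i$ that do not move. Hence it cannot move either, a contradiction. ∎

**Proof** (Corollary 1.4). Theorem 1.2 shows that (i) implies (ii). Taking $\sigma=0$ shows that (ii) implies (iii).

Assume (iii). Apply Theorem 1.1(b) to the pattern $E_n\cup T$, with a second sample $T'$ and $\ell=1$, and take $s=c$ in (iii). The expected fraction of entries outside $\mathrm{cl}(E_n\cup T\cup T')$ is then at most $2\eta$. By Remark 3.1(iii),
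$$\mathrm{def}(E_n)\le2\lceil\delta n\rceil+C\eta n,$$
with $C$ depending only on $r$ and $\alpha$. Since $\delta$ and $\eta$ are arbitrary, (i) follows. ∎

## 4 Proof of Theorem 1.5

We show that $\widehat M$ and the oracle nearly agree on $\Omega$, and then use Lemma 3.2 to extend the agreement to the whole matrix.

Let $z=Z_\Omega/\sigma$ and $y=(\widehat M-M)_\Omega/\sigma$. Let $\Pi$ project on the range of $J_\Omega$, and write $\Pi^\perp=\mathbf I-\Pi$. The oracle returns $M+\sigma J\xi^{\rm or}$, where $J_\Omega\xi^{\rm or}=\Pi z$. Since $|\Omega|=O(n)$, with probability tending to one we have $\|y\|\le2\|z\|\le C_0\sqrt n$. Let $\tau>0$ be small. The upper bound on $\sigma$ will be chosen after $\tau$.

*An upper bound on the cost.* Let $\zeta$ be obtained by applying to $z$ the pseudoinverse of $J_\Omega$, restricted to singular values at least $\lambda$. By Lemma A.1,
$$\mathbb E\|J_\Omega\zeta-\Pi z\|^2\le Cn/\log(1/\lambda).$$
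Given $X$ and $T$, the vector $\zeta$ is Gaussian with covariance at most $\lambda^{-2}\mathbf I$.

Define $\tilde\zeta$ by setting $\zeta_w$ to zero at each vertex where $X+\sigma\zeta$ leaves $[-1,1]^r$. This requires the factor at $w$ to be within $\sqrt\sigma$ of the boundary, or $\|\zeta_w\|\ge\sigma^{-1/2}$. It therefore has probability at most $C\sqrt\sigma+C\sigma/\lambda^2$.

The factors $X+\sigma\tilde\zeta$ define a matrix $\widetilde M\in\mathcal K$, with
$$(\widetilde M-M)_{ij}/\sigma=(J\tilde\zeta)_{ij}+\sigma\,\tilde\zeta_i\cdot\tilde\zeta_j .$$
By the Gaussian fourth moment bound and Cauchy–Schwarz, the mean square distance of this quantity from $(J\zeta)_{ij}$ tends to zero with $\sigma$, uniformly in $n$, $T$ and $(i,j)$. Choose $\lambda$, and then $\sigma$, small. With probability at least $1-\eta/4$,
$$\|(\widetilde M-M)_\Omega/\sigma-\Pi z\|\le\tau\sqrt n .$$
The optimality of $\widehat M$ gives $\|z-y\|\le\|\Pi^\perp z\|+\tau\sqrt n$. Squaring, we get
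$$\|y-\Pi z\|^2\le C_1\tau n+2\langle z,\Pi^\perp y\rangle , \tag{9}$$
with $C_1$ independent of $\tau$.

*Linearization.* Apply Proposition 3.4 with parameter $\tau$ at level $C_0\sigma$, to factors $(U',V')$ of $\widehat M$. Put
$$\xi_i=(G^\top u_i'-u_i)/\sigma,\qquad\xi_j=(G^{-1}v_j'-v_j)/\sigma .$$
For $(i,j)\in A\times B$,
$$\big|(\widehat M-M)_{ij}/\sigma-(J\xi)_{ij}\big|=\sigma|\xi_i\cdot\xi_j|\le C(\tau)\sigma . \tag{10}$$
Let $D=\Omega\setminus(A\times B)$, so that $|D|\le\tau n$. For small $\sigma$ we can write
$$y=J_\Omega\xi+g+g',$$
where $g$ is supported on $D$ and $\|g'\|\le\tau\sqrt n$.

The vector $\Pi^\perp(y-g')$ has norm at most $(C_0+1)\sqrt n$ and lies in the subspace $\Pi^\perp\mathbb R^D$. There are at most $\exp\{C\tau\log(1/\tau)n\}$ such subspaces. Each has dimension at most $\tau n$, and the family does not depend on $z$. By the chi-square tail bound, with probability tending to one, the projection of $z$ on each of them has squared norm at most $C\tau\log(1/\tau)n$. Hence (9) gives
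$$\|y-\Pi z\|^2\le C_2\sqrt{\tau\log(1/\tau)}\;n ,$$
with $C_2$ independent of $\tau$.

*Extension to all entries.* Take $\gamma$ and $C$ from Lemma 3.2 with parameter $\eta/4$. They do not depend on $\tau$. On $\Omega\setminus D$ we have
$$J(\xi-\xi^{\rm or})=y-\Pi z-g' .$$
For small $\tau$, it follows that $|(J(\xi-\xi^{\rm or}))_e|\le\eta/(2C)$ on all but $\gamma n$ entries of $\Omega$. By Lemma 3.2 this quantity is at most $\eta/2$ on all but $\eta mn/4$ entries of the matrix. At most $2\tau mn$ entries lie outside $A\times B$. Together with (10), this proves the theorem. ∎

## Appendix A. Three Lemmas on Polynomial Maps

We use two classical bounds. By Bézout's theorem, $p$ equations of degree at most two in $p$ unknowns have at most $2^p$ solutions with nonsingular Jacobian. By Milnor (1964), the common zero set of any number of polynomials of degree at most two in at most $p$ real unknowns has at most $3^p$ connected components.

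**Lemma A.1.** *Every minor $\Delta$ of $J$ that is not identically zero satisfies $\mathbb E\log_+(1/|\Delta|)\le Cn$. For any pattern $F$ and $0<\lambda<1$, the expected number of singular values of $J_F$ in $(0,\lambda)$ is at most $C(n+|F|)/\log(1/\lambda)$.*

**Proof.** The minor is a polynomial with integer coefficients. It has at most $p$ rows, each linear in $2r$ coordinates. Its degrees in the individual coordinates therefore sum to at most $2rp$.

Order the coordinates $X_1,\dots,X_p$ vertex by vertex. Put $\Delta_p=\Delta$, and let $\Delta_{l-1}$ be the leading coefficient of $\Delta_l$ as a polynomial in $X_l$. Then $\Delta_0$ is a nonzero integer. Almost surely
$$\Delta_l=\Delta_{l-1}\prod_q(X_l-z_{lq}),$$
with complex roots $z_{lq}$ that depend only on $X_1,\dots,X_{l-1}$. Conditioning on the earlier vertices gives $\mathbb P\{|X_l-z_{lq}|\le s\}\le2^r\rho s$. Each of the at most $2rp$ factors thus contributes a bounded amount to $\mathbb E\log_+(1/|\Delta|)$.

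For the second claim, take a nonzero minor $\Delta$ of $J_F$ of maximal order. By Cauchy–Binet, the product of the nonzero singular values $s_l$ is at least $|\Delta|$. Also $\sum_l\log_+s_l\le\sum_ls_l^2\le2r|F|$. Hence
$$\#\{l:s_l<\lambda\}\,\log(1/\lambda)\le\log_+(1/|\Delta|)+2r|F| . \qquad∎$$

**Lemma A.2.** *Let $F$ be independent and $\eta>0$. There is an event $\mathcal G$ of probability at least $1-\eta$ such that, for every measurable $S\subseteq\mathbb R^F$,*
$$\mathbb P\{M_F\in S,\ \mathcal G\}\le e^{Kn}\operatorname{vol}(S).$$
*Further, fix a family of at most $e^{K_0n}\sigma^{-|F|}$ cubes of side $\sigma$ in a space $\mathbb R^F\times\mathbb R^q$. Call a cube active if its projection on $\mathbb R^F$ is within Euclidean distance $2\sigma\sqrt p$ of $M_F$. With probability at least $1-2\eta$, at most $e^{K'n}$ cubes are active, where $K'$ also depends on $K_0$.*

**Proof.** Choose a set $P$ of $|F|$ coordinates on which $J_F$ has a nonzero minor $\Delta$. By Lemma A.1, the event $\mathcal G=\{|\Delta|\ge e^{-K_1n}\}$ has probability at least $1-\eta$ for large $K_1$.

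The map $X\mapsto(M_F,X_{P^c})$ has Jacobian determinant $\pm\Delta$. The area formula and Bézout's bound give
$$\operatorname{vol}\{X\in[-1,1]^p\cap\mathcal G:\ M_F\in S\}\le e^{K_1n}\,4^p\operatorname{vol}(S).$$
The density of $X$ is at most $\rho^{m+n}$, which proves the first claim.

A given cube is active only if $M_F$ lies in a fixed ball of radius $3\sigma\sqrt p$. Since $|F|\le p$, this ball has volume at most $C^p\sigma^{|F|}$. Summing over the cubes, the powers of $\sigma$ cancel. Markov's inequality gives the second claim. ∎

**Lemma A.3.** *Let $\phi:\mathbb R^q\to\mathbb R^{q'}$, with $q\le p$ and $q'\le2p$, be a polynomial map of degree at most two. Assume that its Jacobian has rank at most $R\le p$ everywhere. For $0<\sigma\le1$, the part of the image of $\phi$ in $[-2r,2r]^{q'}$ is covered by at most $C^p\sigma^{-R}$ closed cubes of a grid of side $\sigma$.*

**Proof.** By Sard's theorem, the projection of the image on any $R+1$ coordinates has measure zero. We can therefore shift the grid so that the image misses all grid flats of codimension larger than $R$.

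For each cube that meets the image inside the box, choose a face of smallest dimension that meets the image. The cube itself counts as a face. The chosen face spans a grid flat $\Phi$ of codimension at most $R$, and the image misses its relative boundary. Some connected component of $\phi^{-1}(\Phi)$ is thus mapped into the relative interior of the face. By Milnor's bound, each flat is spanned by at most $3^p$ chosen faces.

There are at most $2^{q'}(4r/\sigma+3)^R$ relevant flats, and each chosen face belongs to at most $2^R$ cubes. Multiplying these three bounds proves the lemma. ∎
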